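# Partial Exploration in Multi-Agent Competition: Convergence Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Leonardos, Piliouras and Spendlove proved that smooth Q-learning converges exponentially fast in weighted zero-sum polymatrix games if every agent explores. We ask how much of this guarantee survives when some agents do not explore, and show that convergence can persist while its speed collapses. We construct two-action zero-sum games with $N$ agents, maximum degree four, payoffs from a fixed finite set and one exploring agent. Every interior trajectory converges to the unique equilibrium, but the worst-case time to reach a small accuracy $\varepsilon$ is $\varepsilon^{-2^{\Omega(N)}}$. The doubly exponential order is correct: in networks of Matching Pennies games with fixed bounds on the data, convergence from all interior points implies convergence in time $\varepsilon^{-2^{O(N^2\log N)}}$. A doubly exponential delay can also occur when all but two agents explore, both from the uniform profile and from most random profiles. Finally, deciding whether one explorer makes all interior trajectories converge is coNP-hard, even on trees. All results concern the continuous-time dynamics.

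## 1 Introduction

Without exploration, learning in zero-sum networks tends to go around in circles. If the game has an interior equilibrium, the replicator dynamics are recurrent and do not approach it [12]. Leonardos, Piliouras and Spendlove [11] showed that exploration removes this obstacle. When every agent has a positive exploration rate, smooth Q-learning converges to the unique quantal response equilibrium (QRE) at a rate that does not depend on the size of the network.

Their theorem needs the participation of every agent, and their examples show that the situation is delicate without it. In the two-player games that they simulate, one explorer is enough. In their line network, even several explorers fail to determine the outcome. It is therefore natural to look for an extension that identifies the games in which a given set of explorers suffices, and that guarantees a reasonable rate in those games.

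*When exploration by some of the agents makes Q-learning converge, how long can convergence take? Can one tell efficiently whether it will occur?*

**Model and Results.** We use the dynamics of [11] and allow zero exploration rates. If no two non-explorers are adjacent, a short extension of the argument of [11] gives convergence and a polynomial bound on the time spent away from equilibrium (Proposition 3.2). Our main results describe what can happen otherwise.

- **One explorer.** We construct games with $2n$ agents and a single explorer in which all interior trajectories converge to the uniform profile. For every $\varepsilon$ below an absolute constant, some trajectory is not an $\varepsilon$-equilibrium at any time up to $\varepsilon^{-3^{n-4}}$ (Theorem 4.1). Each further pair of agents cubes this bound.
- **An upper bound of the same order.** These games are networks of Matching Pennies games. In every such network with bounded rational stakes and bounded exploration data, convergence from all interior points implies a doubly exponential time bound for starts bounded away from the boundary (Theorem 4.2).
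- **Two non-explorers.** In a second family, $2n$ agents explore at rate one and two adjacent agents do not explore. All interior trajectories converge. Yet from the uniform profile, and from most random profiles, some non-explorer has a deviation worth at least $1$ at every time up to $4^{3^{n-1}}$ (Theorem 5.1).
- **Hardness.** On a family of trees, one explorer makes Q-learning converge exactly when the stakes on its edges have distinct subset sums. Deciding convergence is therefore coNP-hard (Theorem 5.2).

The two slow families contain no small parameter. Their payoffs come from a finite set independent of $n$, and their equilibria stay uniformly away from the boundary. The delay is produced by the network.

**Other Related Works.** The closest work is [11], whose Lyapunov function we use throughout. Abe et al. [1] regularize only one player in two-player bilinear games, a setting with no edge between unregularized agents. Cai et al. [4] show that optimistic multiplicative weights can be arbitrarily slow in zero-sum games; see also [10]. There, the delay is governed by a small payoff parameter that places the equilibrium near the boundary. Anagnostides et al. [2] prove a doubly exponential lower bound for fictitious play in multi-player potential games, using an exponentially large payoff table and exponentially small normalized accuracy. We are not aware of an earlier bound of this order for Q-learning in zero-sum polymatrix games.

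Our proofs borrow two ideas from lattice dynamics. First, localized periodic orbits, called *breathers*, slow down the loss of energy in chains that are damped at their ends [5, 8]. In [5], the exponent of the decay rate is linear in the length of the chain. Second, breathers are superexponentially localized when the coupling is purely nonlinear [6]. We show how to obtain purely nonlinear coupling from bilinear zero-sum payoffs, and we control the damped dynamics with constants independent of the number of agents. The stability step uses the classical Krein signature argument [14], and the upper bound uses the algebraic estimates of [7, 9].

## 2 Game-Theoretic Preliminaries

A *polymatrix game* is played on a graph $(V,E)$ with $N=|V|$ agents. Agent $k$ chooses a distribution $x_k$ on a finite action set $S_k$. Its reward vector is $r_k(x)=\sum_{[k,l]\in E}\mathbf A_{kl}x_l$ and its payoff is $u_k(x)=x_k^\top r_k(x)$. The game is *weighted zero-sum* if $\sum_k w_ku_k\equiv0$ for some weights $w_k>0$ [3]. All our examples have $w_k=1$ and are zero-sum on each edge. The gain available to agent $k$ from a deviation is
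$$\operatorname{gap}_k(x)=\max_i r_{ki}(x)-u_k(x).$$
We write $|\cdot|$ for the Euclidean norm.

**Equilibria.** Fix exploration rates $T_k\ge0$, and let $X=\{k:T_k>0\}$ be the set of *explorers*. A profile $p$ is an *equilibrium* if each $p_k$ maximizes $x_k^\top r_k(p)-T_kx_k^\top\ln x_k$. Thus explorers play logit responses and non-explorers play best responses. Equilibria exist by Kakutani's theorem, and for $X=V$ they are the QRE.

**Pennies Networks.** A *pennies network* is given by a skew-symmetric matrix $A$ of *stakes*. Each agent chooses $s_k\in\{\pm1\}$, and agent $k$ receives $A_{kl}s_ks_l$ from agent $l$. The uniform profile is an equilibrium for all exploration rates. If $m_k$ denotes the mean of $s_k$, then
$$\operatorname{gap}_k\ge |(Am)_k|\,(1-|m_k|).\tag{1}$$

## 3 Joint-learning Model: Q-learning with Partial Exploration

The Q-learning dynamics are
$$\dot x_{ki}=x_{ki}\Big[r_{ki}(x)-x_k^\top r_k(x)-T_k\big(\ln x_{ki}-x_k^\top\ln x_k\big)\Big].\tag{2}$$
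For an equilibrium $p$, let $\Phi_p(x)=\sum_kw_kD_{\rm KL}(p_k\Vert x_k)$. The next lemma is the Lyapunov identity of [11], with an additional term for the non-explorers. The proofs for this section are in Appendix A.

**Lemma 3.1.** *Let $p$ be an equilibrium of a weighted zero-sum polymatrix game. Along interior trajectories,*
$$\dot\Phi_p=-\sum_{k\in X}w_kT_k\big[D_{\rm KL}(p_k\Vert x_k)+D_{\rm KL}(x_k\Vert p_k)\big]-\sum_{k\notin X}w_k(p_k-x_k)^\top r_k(p)\le0.\tag{3}$$
*Suppose that $p$ is interior. Call an orbit* silent *if it is defined for all $t\in\mathbb R$, stays in a compact subset of the interior, and has $x_k\equiv p_k$ for all $k\in X$. If the only silent orbit is the constant orbit $p$, then every interior trajectory converges to $p$, and $p$ is the only equilibrium.*

This already settles the case in which the non-explorers do not play against each other.

**Proposition 3.2.** *Consider a weighted zero-sum polymatrix game in which every edge has an exploring endpoint. Every interior trajectory converges to an equilibrium. Moreover, for any equilibrium $p$ and $\varepsilon\in(0,1]$, the total time during which some explorer has $\Vert x_k-p_k\Vert_1>\varepsilon$, or some non-explorer has $\operatorname{gap}_k>\varepsilon$, is at most $C\Phi_p(x(0))/\varepsilon^2$. Here $C$ depends only on the smallest weight, the smallest positive exploration rate and $\Lambda=\max_k\sum_l\max_{i,j}|(\mathbf A_{kl})_{ij}|$.*

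In a pennies network we write $m_k=\tanh\theta_k$ and $\ell=\ln\cosh$. Taking $p$ uniform and dropping the subscript of $\Phi_p$, we obtain
$$\dot\theta_k=(Am)_k-T_k\theta_k,\qquad \Phi=\sum_k\ell(\theta_k),\qquad\dot\Phi=-\sum_kT_k\theta_k\tanh\theta_k.\tag{4}$$

## 4 Convergence Time with a Single Explorer

**Main Result.** Our first theorem separates convergence from convergence at any practical speed.

**Theorem 4.1 (Doubly exponential lower bound).** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $n\ge4$ there is a pennies network with $2n$ agents, maximum degree four and stakes in $\frac1{25}\mathbb Z\cap[-4,4]$, and a choice of a single explorer, such that for every positive value of its exploration rate:*

1. *every interior trajectory converges to the uniform profile, which is the only equilibrium;*
2. *for every $\varepsilon\in(0,\varepsilon_0]$ there is a trajectory that satisfies*
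$$\varepsilon/2\le|m(t)|\le2\varepsilon\quad\text{and}\quad\max_{k\notin X}\operatorname{gap}_k(x(t))\ge\varepsilon\qquad\text{for all }0\le t\le\varepsilon^{-3^{n-4}}.$$

For fixed $\varepsilon$, the time is doubly exponential in the number of agents. For fixed $n$, any convergence bound $O(t^{-\beta})$ that is uniform over a neighborhood of the equilibrium must have $\beta\le3^{4-n}$.

**The Ladder.** The agents are $0,1,1',\dots,n-1,(n-1)',n$, and agents $j$ and $j'$ form *level* $j$. We introduce *cells* $z_j=(a_j,b_j)$, $1\le j\le n$, by the orthogonal change of variables $\theta=Oz$ given by
$$\theta_0=a_1,\qquad\theta_j=\frac{4b_j+3a_{j+1}}5,\qquad\theta_{j'}=\frac{3b_j-4a_{j+1}}5\quad(1\le j<n),\qquad\theta_n=b_n.$$
Given frequencies $\omega_j>0$, put
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\mathcal J=\operatorname{diag}(\omega_1J,\dots,\omega_nJ),\qquad A=O\mathcal JO^\top.$$
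The matrix $A$ is skew-symmetric and joins only consecutive levels, so the maximum degree is four. The block between levels $j-1$ and $j$ has operator norm $\omega_j$. In the new variables, $\Phi$ becomes
$$H(z)=\ell(a_1)+\sum_{j=1}^{n-1}W(b_j,a_{j+1})+\ell(b_n),\qquad W(b,a)=\ell\Big(\frac{4b+3a}5\Big)+\ell\Big(\frac{3b-4a}5\Big).$$
If only agent $n$ explores, at rate $T$, then (4) reads
$$\dot z=\mathcal J\nabla H(z)-Tb_n\mathbf e_{b_n},\tag{5}$$
where $\mathbf e_{b_n}$ is the unit vector of the coordinate $b_n$.

The ladder has two features. First, *the cells have no linear coupling*. Since $O$ is orthogonal, $\nabla H(z)=z+g(z)$ with $g(z)=O^\top(\tanh(Oz)-Oz)$. The elementary bounds on $\tanh$ give, in every dimension,
$$|g(z)|\le|z|^3,\qquad\Vert Dg(z)\Vert\le|z|^2,\qquad\Vert D^2g(z)\Vert\le1.\tag{6}$$
The map $g$ acts separately on $a_1$, on each pair $(b_j,a_{j+1})$, and on $b_n$. In particular, its $j$-th cell depends only on cells $j-1,j,j+1$.

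Second, *the nonlinear coupling is nondegenerate*:
$$\lim_{b\to\infty}\partial_aW(b,a)=-\tfrac15,\qquad\partial_bW(0,a)=\tfrac45\tanh\tfrac{3a}5-\tfrac35\tanh\tfrac{4a}5\ne0\quad\text{for }a\ne0.\tag{7}$$
The last claim holds because $\tanh(\lambda a)/\lambda$ is strictly decreasing in $\lambda>0$ when $a>0$.

*Sketch of Proof of Theorem 4.1.* We take $\omega_1=4$ and $\omega_j=1$ for $j\ge2$. By (7), any motion in the ladder is eventually felt by the explorer, and this gives convergence. By (6), however, a nonresonant oscillation of size $\varepsilon$ in the first cell has size about $\varepsilon^3$ in the second, $\varepsilon^9$ in the third, and so on. We construct such an oscillation as a periodic orbit of the first $n-1$ cells and show that linear perturbations of it grow at most linearly in time. A true trajectory then follows it for the stated time. The full proof is in Appendix B.1. $\square$

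**The Order of the Bound.** No convergent pennies network with comparable data is more than doubly exponentially slow.

**Theorem 4.2 (Doubly exponential upper bound).** *There is an absolute constant $C$ with the following property. Let $B\ge2$ be an integer. Consider a pennies network with $N\ge2$ agents, stakes in $\frac1B\mathbb Z\cap[-B,B]$ and rates $T_k\in\{0\}\cup[1/B,B]$, in which every interior trajectory converges to the uniform profile. If all initial probabilities are at least $1/B$ and $\varepsilon\in(0,1)$, then*
$$|m(t)|\le\varepsilon\qquad\text{for all }t\ge(B/\varepsilon)^{2^{CN^2\log N}}.$$

*Sketch of Proof.* Convergence means that every nonconstant orbit of the exploration-free dynamics moves some explorer. Those dynamics are polynomial, so the motion is detected by a derivative of order $2^{O(N\log N)}$. A bound on the minimum of an integer polynomial turns this into a definite decrease of $\Phi$. The full proof is in Appendix B.2. $\square$

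With $T=1$ and $\varepsilon$ small, the examples of Theorem 4.1 satisfy these hypotheses for $B=25$. The worst-case time in that class therefore lies between $\varepsilon^{-2^{\Omega(N)}}$ and $\varepsilon^{-2^{O(N^2\log N)}}$.

## 5 Examples: Two Non-Explorers and the Hardness of Convergence

**Exploration by All but Two Agents.** Theorem 4.1 uses many non-explorers and a carefully chosen start. Neither is needed for a doubly exponential delay.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is an integer $K$ with the following property. For every $n\ge2$ there is a zero-sum polymatrix game with $2n+2$ agents, maximum degree four, at most three actions per agent and edge payoffs in $\frac1{100}\mathbb Z\cap[-K,K]$. Two agents have $T_k=0$, all others have $T_k=1$, and:*

1. *the game has a unique equilibrium, which is interior and attracts every interior trajectory;*
2. *from the uniform profile, and with probability at least $1-\eta$ from a profile drawn uniformly from the product of simplices,*
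$$\max_{k\notin X}\operatorname{gap}_k(x(t))\ge1\qquad\text{for all }0\le t\le4^{3^{n-1}}.$$

For bounded degrees and payoffs, unit weights and unit positive rates, Proposition 3.2 bounds this time by $O(N)$ from the uniform profile whenever the non-explorers are pairwise nonadjacent. A single edge between non-explorers makes it doubly exponential.

*Sketch of Proof.* The two non-explorers play Matching Pennies, and one of them has two copies of Heads. A ladder of explorers observes only the difference between the probabilities of the two copies. A fixed bias at the far end of the ladder forces this difference to approach a number $\delta$, which is nonzero but doubly exponentially small. Since $\delta\ne0$, the cycle is visible to the ladder and must die out. We show that it survives until time $\delta^{-2}$. The full proof is in Appendix C.1. $\square$

**Deciding Whether One Explorer Suffices.** For positive numbers $c_1,\dots,c_n$, the *spider* is the pennies network with agents $0,1,1',\dots,n,n'$ and stakes $A_{0j}=c_j$ and $A_{jj'}=1$. Its graph is a tree. Only agent $0$ explores, at any positive rate.

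**Theorem 5.2.** *Every interior trajectory on the spider converges if and only if the $2^n$ subset sums of $c_1,\dots,c_n$ are distinct. Consequently, for integer stakes written in binary, deciding whether every interior trajectory converges is coNP-hard, even for pennies networks on trees with one explorer.*

*Sketch of Proof.* On a silent orbit, the $n$ pairs play Matching Pennies independently, and their influences on agent $0$ cancel. Their strategies are elliptic functions of time, with residues $\pm1$ at all poles. Taking a residue turns the cancellation into an equality of two subset sums. The full proof is in Appendix C.2. $\square$

## 6 Conclusions

The convergence theorem of [11] extends to every set of explorers that meets all edges. Beyond that condition, knowing that Q-learning converges does not give a useful worst-case time bound. The delay can be doubly exponential with one explorer, and also with only two non-explorers. Moreover, unless P = NP, no polynomial-time test recognizes all games in which the given explorers suffice.

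Our examples rely on exact cancellations between payoffs, and we do not determine the convergence time for randomly perturbed games. The gap between the exponents $2^{\Omega(N)}$ and $2^{O(N^2\log N)}$ remains open, as does an upper bound for general weighted zero-sum polymatrix games.

## Appendix A. Omitted Proofs: Section 3

**Proof of Lemma 3.1.** From (2),
$$\frac d{dt}D_{\rm KL}(p_k\Vert x_k)=(x_k-p_k)^\top\big(r_k(x)-T_k\ln x_k\big).$$
The quadratic polynomial $\lambda\mapsto\sum_kw_ku_k(p+\lambda(x-p))$ vanishes on $[0,1]$. Hence its leading coefficient, $\sum_kw_k(x_k-p_k)^\top(r_k(x)-r_k(p))$, is zero. We may therefore replace $r_k(x)$ by $r_k(p)$ in the weighted sum of the derivatives. For an explorer, $r_k(p)-T_k\ln p_k$ has equal coordinates. For a non-explorer, $(p_k-x_k)^\top r_k(p)\ge0$. These two facts give (3).

If $p$ is interior, the sublevel sets of $\Phi_p$ are compact subsets of the interior. By LaSalle's principle, the limit set of a trajectory consists of silent orbits. This proves the convergence claim. If $q$ is any equilibrium, then (3) and convergence give $\Phi_q(p)\le\Phi_q(x(0))$ for every interior $x(0)$. Letting $x(0)\to q$ yields $q=p$. $\square$

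**Proof of Proposition 3.2.** For $k\notin X$, put $G_k=(p_k-x_k)^\top r_k(p)\ge0$. All neighbors of $k$ explore, so
$$\operatorname{gap}_k\le G_k+2\Lambda\max_{l\in X}\Vert x_l-p_l\Vert_1.$$
By Pinsker's inequality, each bracket in (3) is at least $\Vert x_k-p_k\Vert_1^2$. Thus $\dot\Phi_p\le-\varepsilon^2/C$ at each of the times in question, which proves the time bound.

The vector field (2) is continuous on the compact strategy space, so $x(t)$ is Lipschitz and $\dot x(t)$ is uniformly continuous. By (3) and Barbalat's lemma, $G_k\to0$ for non-explorers, while $x_l\to p_l$ and $\dot x_l\to0$ for explorers.

Let $q$ be a limit point of the trajectory. For an explorer $l$, the $l$-th component of (2) vanishes at $q$, and $q_l=p_l$ is interior. Hence $q_l$ is a logit response. For a non-explorer $k$, we have $r_k(q)=r_k(p)$ and $G_k(q)=0$, so $q_k$ is a best response. Therefore $q$ is an equilibrium. The function $\Phi_q(x(t))$ is nonincreasing and tends to zero along a subsequence, so $x(t)\to q$. $\square$

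## Appendix B. Omitted Proofs: Section 4

### B.1 Proof of Theorem 4.1

Use the ladder with $\omega_1=4$ and $\omega_2=\dots=\omega_n=1$, and let agent $n$ be the explorer. The stakes lie in $\frac1{25}\mathbb Z\cap[-4,4]$.

**Convergence.** Consider a silent orbit. It is bounded and has $b_n\equiv0$, so the damping term in (5) vanishes. We show by downward induction that all coordinates are constant.

Suppose that $b_j$ is constant and, if $j<n$, that $a_{j+1}$ is constant. Then $\dot a_j=\omega_j\partial_{b_j}H$ is constant, and boundedness makes $a_j$ constant. If $j\ge2$, the equation $\dot b_j=0$ gives $\partial_aW(b_{j-1}(t),a_j)=0$. By (7), the analytic function $\partial_aW(\cdot,a_j)$ has isolated zeros. Hence $b_{j-1}$ is constant, and the induction continues.

The orbit is thus a rest point. Since $\mathcal J$ is invertible, $\nabla H=O^\top\tanh\theta=0$, so $\theta=0$. Lemma 3.1 now proves part 1.

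**The Reduced System.** In the rest of the proof, $\varepsilon$ is sufficiently small, and all constants, including those in $O(\cdot)$, are independent of $n$, $T$ and $\varepsilon$. Let $\Pi$ be the orthogonal projection onto the first $n-1$ cells. On its range, consider
$$\dot y=\mathcal J\big(y+\Pi g(y)\big).\tag{8}$$
This is the Hamiltonian system of the restriction of $H$, and it conserves $H$. The matrix $e^{t\mathcal J}$ is orthogonal and $\Vert\mathcal J\Vert=4$. By (6) and Gronwall's inequality, for $|y(0)|\le2\varepsilon$ and $0\le t\le2$,
$$y(t)=e^{t\mathcal J}y(0)+O(\varepsilon^3),\qquad\frac{\partial y(t)}{\partial y(0)}=e^{t\mathcal J}+O(\varepsilon^2).\tag{9}$$
We also write $J$ for a direct sum of copies of $J$. For $|\tau-\pi/2|\le1/10$, we have $\Vert(I-e^{\tau J})^{-1}\Vert=1/(2\sin(\tau/2))\le1$.

**Lemma B.1 (A localized periodic orbit).** *System (8) has a periodic orbit $\gamma$ with period $\tau=\pi/2+O(\varepsilon^2)$ and initial point $\gamma(0)=(0,\varepsilon,0,\dots,0)+O(\varepsilon^3)$. Its cells satisfy*
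$$\sup_t|\gamma_j(t)|\le(4\varepsilon)^{3^{j-1}}\qquad(1\le j\le n-1).$$

*Proof.* Start (8) at $(0,\varepsilon,y')$, where $y'$ collects cells $2,\dots,n-1$ and $|y'|\le\varepsilon$. At a time $\tau$ with $|\tau-\pi/2|\le1/10$, estimate (9) gives
$$a_1(\tau)=\varepsilon\sin4\tau+R_1,\qquad y'(\tau)=e^{\tau J}y'+R_2.$$
Here $R_1$ and $R_2$ are continuous in $(\tau,y')$ and are $O(\varepsilon^3)$. The map
$$(\tau,y')\longmapsto\Big(\frac\pi2-\frac14\arcsin\frac{R_1}\varepsilon,\ (I-e^{\tau J})^{-1}R_2\Big)$$
sends this compact convex set of parameters into itself, so it has a fixed point by Brouwer's theorem. At that point, $\tau=\pi/2+O(\varepsilon^2)$, $y'=O(\varepsilon^3)$, $a_1(\tau)=0$ and $y'(\tau)=y'$.

The initial and final states can now differ only in $b_1$, and $b_1(\tau)=\varepsilon+O(\varepsilon^3)$. On the segment joining them, $\partial_{b_1}H=\varepsilon+O(\varepsilon^3)>0$. Conservation of $H$ forces the two states to coincide. This gives the periodic orbit.

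Let $\gamma_{\ge j}$ and $g_{\ge j}$ denote cells $j,\dots,n-1$ of $\gamma$ and $g$, and put $\beta_j=\sup_t|\gamma_{\ge j}(t)|$. Then $\beta_1\le2\varepsilon$. For $j\ge2$, variation of constants and periodicity give
$$\gamma_{\ge j}(t)=(I-e^{\tau J})^{-1}\int_{t-\tau}^te^{(t-s)J}J\,g_{\ge j}(\gamma(s))\,ds.$$
The integrand depends only on $\gamma_{\ge j-1}$, so (6) yields $\beta_j\le2\beta_{j-1}^3$. Hence $2\beta_j\le(2\beta_{j-1})^3$, and the bound follows. $\square$

**Lemma B.2 (Linear stability).** *The propagator $U(t,s)$ of the linearization of (8) along $\gamma$ satisfies $\Vert U(t,s)\Vert\le C(1+t-s)$ for $t\ge s\ge0$.*

*Proof.* The propagator is bounded over any time interval of length at most $\tau$. It therefore suffices to prove $\Vert M^k\Vert\le C(1+k)$ for the monodromy matrix $M=U(\tau,0)$.

The linearized equation has the form $\dot v=\mathcal JS(t)v$ with $S(t)$ symmetric. Consequently $\det M=1$, and $M$ preserves the Hermitian form $q(v)=i\,v^*\mathcal J^{-1}v$, which satisfies $|q(v)|\le|v|^2$. By (9),
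$$M=M_0+O(\varepsilon^2),\qquad M_0=e^{\pi\mathcal J/2}=\operatorname{diag}(I_2,J,\dots,J).$$
The matrix $M_0$ is orthogonal, with eigenvalues $1$ and $\pm i$. For each of these values $\lambda$, let $P_\lambda$ be the Riesz projection of $M$ for the circle of radius $1/2$ around $\lambda$. The resolvent of $M_0$ has norm at most $2$ on these circles. Hence the three projections sum to the identity, and each is within $O(\varepsilon^2)$ of the corresponding orthogonal projection for $M_0$.

On the $\pm i$ eigenspace of $M_0$, we have $q(v)=\pm|v|^2$. Thus $|q(v)|\ge|v|^2/2$ on the range of $P_{\pm i}$. Invariance of $q$ gives $|M^kv|^2\le2|v|^2$ on each of these ranges, and it shows that all eigenvalues there have modulus one.

The range of $P_1$ is two-dimensional and invariant under complex conjugation. It contains the eigenvector $\dot\gamma(0)\ne0$, whose eigenvalue is $1$. The other eigenvalue is therefore real. It lies within $1/2$ of $1$, and it has modulus one because $\det M=1$. So it also equals $1$. On this range, $(M-I)^2=0$ and $M^k=I+k(M-I)$. Adding the three bounds proves the lemma. $\square$

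**Following the Periodic Orbit.** Let $z(t)$ solve (5) with $z(0)=\gamma(0)$, where $\gamma$ is extended by zero in cell $n$. The difference $v=z-\gamma$ satisfies
$$\dot v=\Big[\mathcal J\big(I+\Pi Dg(\gamma)\Pi\big)-T\mathbf e_{b_n}\mathbf e_{b_n}^\top\Big]v+\mathcal Jf,$$
where
$$f=\big[g(\gamma+v)-g(\gamma)-Dg(\gamma)v\big]+(I-\Pi)g(\gamma)+\big[Dg(\gamma)-\Pi Dg(\gamma)\Pi\big]v.$$
The linear part is block diagonal. Its first block is the linearization in Lemma B.2. Its second block is $\dot a_n=b_n$, $\dot b_n=-a_n-Tb_n$, which does not increase the norm for any $T>0$. The whole propagator is therefore bounded by $C(1+t-s)$.

Put $\beta=(4\varepsilon)^{3^{n-2}}$ and $\mu=\beta^3$. The last two terms of $f$ involve only the coordinates $b_{n-1},a_n,b_n$, on which $\gamma$ has norm at most $\beta$. By (6),
$$|f|\le|v|^2+\beta^3+2\beta^2|v|\le2(|v|^2+\mu).$$
As long as $|v|\le\mu^{1/2}$, Duhamel's formula gives $|v(t)|\le C\mu(1+t)^2$. For $t\le\mu^{-1/5}$, this is at most $4C\mu^{3/5}$, which is smaller than $\mu^{1/2}$ when $\varepsilon$ is small. By continuity, $|v(t)|\le\mu^{1/2}\le\varepsilon^3$ throughout $[0,\mu^{-1/5}]$. For $\varepsilon\le1/16$,
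$$\mu^{-1/5}=(4\varepsilon)^{-3^{n-1}/5}\ge\varepsilon^{-3^{n-1}/10}\ge\varepsilon^{-3^{n-4}}.$$

On this time interval, $|z_1|=\varepsilon+O(\varepsilon^3)$, and the remaining cells have total norm $O(\varepsilon^3)$. Hence $|m|=\varepsilon+O(\varepsilon^3)$. Since $Am=O\mathcal J\nabla H$, we also have
$$(Am)_0=4b_1+O(\varepsilon^3),\qquad(Am)_1=-\tfrac{16}5a_1+O(\varepsilon^3).$$
One of these has absolute value at least $2\varepsilon$. By (1), agent $0$ or agent $1$ has gap at least $\varepsilon$. This proves part 2. $\square$

### B.2 Proof of Theorem 4.2

We use two published estimates.

**Multiplicity bound [7, Theorem 3].** Let $\xi$ be a polynomial vector field on $\mathbb C^N$ of degree at most $d_1\ge1$, and let $F$ be a polynomial of degree at most $d_0$, where $d_0\ge N-1$. If $F$ does not vanish identically on the trajectory through a nonsingular point of $\xi$, then its order of vanishing there along the trajectory is at most $2^{2N-1}\sum_{k=1}^N[d_0+(k-1)(d_1-1)]^{2N}$.

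**Minimum bound [9, Theorem 1].** Let $Y\subset\mathbb R^N$, $N\ge2$, be defined by $s$ non-strict polynomial inequalities. Suppose that these polynomials and a polynomial $F$ have integer coefficients of absolute value at most $h$, and degrees at most an even number $d$. The minimum of $F$ on a compact connected component of $Y$ is either zero or has absolute value at least
$$\big(2^{4-N/2}\max\{h,2N+2s\}\,d^N\big)^{-N2^Nd^N}.$$

Call a positive quantity *moderate* if both it and its reciprocal are at most $(B/\varepsilon)^{2^{O(N^2\log N)}}$. Products of boundedly many moderate quantities are moderate, and so are their powers with exponents $2^{O(N^2\log N)}$.

Initially $\Phi\le N\ln B$. By (4), at all later times $1-m_k^2\ge B^{-2N}$ and $|\theta_k|\le N\ln B+1$. In particular, all speeds $|\dot\theta_k|$ have a moderate upper bound. Define the compact set
$$Y=\big\{m:\ \lceil2/\varepsilon\rceil^2|m|^2\ge1,\ \ B^{2N}(1-m_k^2)\ge1\text{ for all }k\big\}.$$
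We show that whenever $m(t_0)\in Y$, the function $\Phi$ decreases by at least a fixed moderate amount during $[t_0,t_0+2]$. We may take $t_0=0$.

*Step 1: some derivative is not too small.* The exploration-free dynamics are given by the cubic vector field $\xi=\sum_k(1-m_k^2)(Am)_k\,\partial_{m_k}$. Let $\nu=2^{O(N\log N)}$ be the multiplicity bound for $d_0=N$ and $d_1=3$, and put
$$F(m)=\sum_{k\in X}\sum_{j=0}^\nu\big((B\xi)^jm_k\big)^2.$$
Suppose that $F(m)=0$ for some $m\in Y$. Then every explorer's coordinate vanishes identically on the $\xi$-orbit through $m$. This follows from the multiplicity bound, and it is immediate if $m$ is a zero of $\xi$. That orbit is then a Q-learning trajectory on which $\Phi$ is a positive constant, contradicting convergence. Hence $F>0$ on $Y$.

The polynomial $(B\xi)^jm_k$ has integer coefficients and degree at most $2j+1$. For $j\le\nu+1$, the sum of the absolute values of its coefficients is at most
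$$L=\big(2NB^2(2\nu+3)\big)^{\nu+1},$$
which is moderate. The minimum bound, with $d=4\nu+2$, gives a moderate lower bound for $F$ on $Y$. So there is a moderate $\mu_1$ such that, at each point of $Y$, we have $|\xi^jm_k|\ge\mu_1$ for some $k\in X$ and some $j\le\nu$.

*Step 2: an explorer moves in the exploration-free dynamics.* Let $\psi(t)$ be this $k$-th coordinate along the $\xi$-orbit starting at $m(0)$. We have $|\psi^{(j+1)}|\le L$. Hence $|\psi^{(j)}|\ge\mu_1/2$ on $[0,\lambda]$, where $\lambda=\min\{\mu_1/(2L),\,1/(NB)\}$.

The $j$-th finite difference of $\psi$ with step $\lambda/\nu$ equals $(\lambda/\nu)^j\psi^{(j)}(t')$ for some $t'\in[0,\lambda]$. Its absolute value is at most $2^j\max_{[0,\lambda]}|\psi|$. Therefore
$$\max_{[0,\lambda]}|\psi|\ge\mu_2:=\Big(\frac\lambda{2\nu}\Big)^\nu\frac{\mu_1}2,$$
and $\mu_2$ is moderate.

*Step 3: an explorer moves in the true dynamics.* Let $\theta^0$ be the exploration-free orbit in the coordinates (4), and let $\kappa=\max_{[0,\lambda]}|(\theta_l)_{l\in X}|$. The exploration-free field has Lipschitz constant at most $NB$. Gronwall's inequality gives
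$$|\theta-\theta^0|\le B\kappa\lambda e^{NB\lambda}\le3\kappa\qquad\text{on }[0,\lambda].$$
Since $|\psi|\le|\theta_k^0|$, we get $\mu_2\le4\kappa$. So some explorer $l$ has $|\theta_l|\ge\mu_2/(4N)$ at some time in $[0,1]$. By the speed bound, $|\theta_l|\ge\mu_2/(8N)$ on a subinterval of $[0,2]$ of moderate length. Equation (4) and $T_l\ge1/B$ give the claimed decrease of $\Phi$.

Because $0\le\Phi\le N\ln B$, the trajectory is outside $Y$ at some time with a moderate upper bound. At that time $|m|<\varepsilon/2$, and hence $\Phi\le|m|^2<\varepsilon^2/4$. From then on, $|m|^2\le2\Phi<\varepsilon^2$. $\square$

## Appendix C. Omitted Proofs: Section 5

### C.1 Proof of Theorem 5.1

**The Game.** Take the ladder with all $\omega_j=1$, and let all its agents explore at rate one. Agent $n$ receives an additional transfer $s_n/4$ from one of its neighbors. This transfer does not change that neighbor's incentives.

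Add two non-explorers: Row, with action $\alpha\in\{1,-1,0\}$, and Col, with action $s\in\{\pm1\}$. Row receives $K(2\alpha^2-1)s$ from Col and $\alpha s_0$ from agent $0$. The integer $K\ge2$ will be chosen below.

Write Row's probabilities as $\big(h\frac{1+y}2,\,h\frac{1-y}2,\,1-h\big)$, with $2h-1=\tanh\sigma$ and $y=\tanh\rho$. Let $\tanh\varphi$ be the mean of Col's action. Then (2) becomes
$$\begin{aligned}
\dot\sigma&=K\tanh\varphi+\tfrac12ym_0,\qquad\dot\varphi=-K\tanh\sigma,\qquad\dot\rho=m_0,\\
\dot\theta_k&=(Am)_k-\theta_k+\tfrac14\mathbf 1_{k=n}-hy\,\mathbf 1_{k=0},
\end{aligned}\tag{10}$$
where $k$ ranges over the ladder. By Brouwer's theorem, there is a vector $\theta^*$, with $m^*=\tanh\theta^*$, such that
$$\theta^*_0=0,\qquad\theta^*_k=(Am^*)_k+\tfrac14\mathbf 1_{k=n}\quad(k\ne0).\tag{11}$$
Put $\delta=(Am^*)_0$.

**Lemma C.1.** *We have $|\theta^*|\le1/2$ and $0<|\delta|\le2^{-3^{n-1}}$.*

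*Proof.* Multiply (11) by $m_k^*$ and sum. Skew-symmetry gives $\sum_k\theta_k^*m_k^*=m_n^*/4$. It follows first that $|\theta_n^*|\le1/4$, and then that the sum is at most $1/16$. Thus each $|\theta^*_k|\le1/2$, so $\theta_k^*m_k^*\ge(\theta_k^*)^2/2$ and $|\theta^*|^2\le1/8$.

In the coordinates $z=O^\top\theta^*$, equations (11) read $a_1=0$, $b_1=-\partial_{a_1}H=0$, and
$$a_j=\partial_{b_j}H,\qquad b_j=-\partial_{a_j}H+\tfrac14\mathbf 1_{j=n}\qquad(2\le j\le n).\tag{12}$$
Also, $\delta=\partial_{b_1}H=\partial_bW(0,a_2)$.

For $2\le j<n$, equation (12) says that $(I-J)z_j=Jg_j(z)$, and hence $|z_j|\le|g_j(z)|$. Let $\beta_j=|(z_1,\dots,z_j)|$. By (6) and the locality of $g$, we have $\beta_j\le\beta_{j+1}^3$ for $j<n$, and $|\delta|\le\beta_2^3$. Since $\beta_n\le1/2$, the upper bound on $|\delta|$ follows.

Suppose that $\delta=0$. The following two conditions then hold for $j=2$: $z_{j-1}=0$ and $\partial_bW(0,a_j)=0$. Whenever they hold, (7) gives $a_j=0$, so $\partial_{a_j}H=0$. By (12), $\partial_{b_j}H=0$ and $b_j=\frac14\mathbf 1_{j=n}$. If $j<n$, the two conditions therefore hold for $j+1$. At $j=n$, we obtain both $b_n=1/4$ and $\tanh b_n=0$, a contradiction. $\square$

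**Convergence.** The point $\sigma=\varphi=0$, $y=2\delta$, $\theta=\theta^*$ is an interior rest point of (10), and hence an equilibrium $p$. On a silent orbit, $m_0\equiv0$, so $y$ is constant. The equation for $\theta_0$ gives $hy\equiv\delta$. Since $\delta\ne0$, the probability $h$ is constant, and so is $\sigma$. The first two equations in (10) then give $\varphi=0$ and $\sigma=0$. Thus the orbit is $p$, and Lemma 3.1 proves part 1.

**A Localized Lyapunov Function.** Let $j(k)$ be the level of ladder agent $k$. Put $\Delta_k=m_k-m_k^*$, and let $\Delta_{(j)}$ be the vector of these differences at level $j$. Define
$$\mathcal E=\ell(\sigma)+\ell(\varphi),\qquad\Psi=\mathcal E+\tfrac12\ell(\rho)+\sum_k2^{-j(k)}D_{\rm KL}(p_k\Vert x_k),$$
$$\mathcal D=\sum_k2^{-j(k)}(\theta_k-\theta_k^*)\Delta_k\ \ge\ \sum_j2^{-j}|\Delta_{(j)}|^2.$$
The derivative of $D_{\rm KL}(p_k\Vert x_k)$ is $\Delta_k\dot\theta_k$, and
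$$\dot\theta_k=(A\Delta)_k-(\theta_k-\theta_k^*)+(\delta-hy)\mathbf 1_{k=0}.$$
The derivative of $\mathcal E+\frac12\ell(\rho)$ is $hym_0$, which cancels the term $-hym_0$ contributed by agent $0$. Since $A$ is skew-symmetric and its blocks have norm one,
$$\sum_k2^{-j(k)}\Delta_k(A\Delta)_k\le\sum_{j=1}^n2^{-j}|\Delta_{(j-1)}|\,|\Delta_{(j)}|\le\frac34\sum_{j=0}^n2^{-j}|\Delta_{(j)}|^2.$$
Using also $m_0^2\le\mathcal D$, we conclude that
$$\dot\Psi\le-\tfrac14\mathcal D+\delta m_0\le-\tfrac18\mathcal D+2\delta^2.\tag{13}$$

For a uniformly random initial profile, $\Psi(0)$ has expectation bounded independently of $n$. Indeed, each divergence is at most $-\ln x_{k,+}-\ln x_{k,-}$, and the weights $2^{-j(k)}$ are summable. Moreover, $\mathcal E(0)>0$ almost surely, and its law does not depend on $n$. At the uniform profile, $\sigma=\frac12\ln2$, so $\mathcal E(0)>0$ there as well. We can therefore choose $R$, depending only on $\eta$, such that
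$$\Psi(0)\le R,\qquad\mathcal E(0)\ge1/R\tag{14}$$
holds at the uniform profile, and with probability at least $1-\eta$ at a random profile.

**Persistence of the Cycle.** Assume (14), and fix $t\le\delta^{-2}$. Below, all integrals are over $[0,t]$, and all constants depend only on $R$. In particular, they do not depend on $K$ or $n$.

By (13), $\Psi\le R+2$ on $[0,t]$ and $\int\mathcal D\le8(R+2)$. So $\sigma,\varphi,\rho,\theta_0$ are bounded, and $h\ge c>0$. Write $\dot\theta_0=-hy+\zeta$, where $\zeta=(A\Delta)_0-\theta_0+\delta$. Since $\theta_0$ is bounded, $\zeta^2\le C(\mathcal D+\delta^2)$, and hence $\int\zeta^2\le C$. Now integrate the identity
$$\frac d{dt}(y\theta_0)=(1-y^2)m_0\theta_0-hy^2+y\zeta,$$
using $y\zeta\le\frac c2y^2+\frac1{2c}\zeta^2$. This gives $\int y^2\le C$, and then $\int\dot\theta_0^2\le C$.

The function $f=\frac12ym_0$ is bounded, and $|\dot f|\le m_0^2+|y|\,|\dot\theta_0|$. Hence $\int|\dot f|\le C$. By (10), $\dot{\mathcal E}=f\tanh\sigma=-f\dot\varphi/K$. Integration by parts gives
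$$|\mathcal E(t)-\mathcal E(0)|\le\frac1K\Big(2\sup|f\varphi|+\int|\dot f|\,|\varphi|\Big)\le\frac CK.$$
For $K$ large in terms of $R$, it follows that $\mathcal E(t)\ge1/(2R)$. Since $\ell(\theta)\le\theta^2/2$, we obtain $\max\{|\sigma|,|\varphi|\}\ge(2R)^{-1/2}$. Finally,
$$\operatorname{gap}_{\rm Col}\ge K|\tanh\sigma|\,(1-|\tanh\varphi|),\qquad\operatorname{gap}_{\rm Row}\ge K|\tanh\varphi|\,(1-|\tanh\sigma|)-2.$$
Both $\sigma$ and $\varphi$ are bounded in terms of $R$, so one of these gaps is at least $1$ when $K$ is large enough. By Lemma C.1, $\delta^{-2}\ge4^{3^{n-1}}$. This proves part 2. $\square$

### C.2 Proof of Theorem 5.2

On the spider, equations (4) are
$$\dot\theta_0=\sum_jc_jm_j-T\theta_0,\qquad\dot\theta_j=m_{j'}-c_jm_0,\qquad\dot\theta_{j'}=-m_j.$$
Two subset sums coincide exactly when $\sum_jc_j\epsilon_j=0$ for some nonzero $\epsilon\in\{0,\pm1\}^n$.

Suppose that such an $\epsilon$ exists. Take a nonconstant solution of $\dot\sigma=\tanh\varphi$, $\dot\varphi=-\tanh\sigma$. It is periodic, because it conserves $\ell(\sigma)+\ell(\varphi)$. Then $\theta_0=0$ and $(\theta_j,\theta_{j'})=\epsilon_j(\sigma,\varphi)$ define a nonconstant periodic trajectory of the spider.

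Conversely, suppose that some interior trajectory does not converge. By Lemma 3.1, there is a silent orbit other than the uniform profile. On it, $\theta_0\equiv0$ and
$$\sum_jc_jm_j(t)=0\qquad\text{for all }t\in\mathbb R.\tag{15}$$
Each pair $(j,j')$ evolves independently and conserves $(1-m_j^2)(1-m_{j'}^2)=1-\kappa_j^2$, where $\kappa_j\in[0,1)$. At least one $\kappa_j$ is positive. From $\dot m_j=(1-m_j^2)m_{j'}$ we obtain
$$\dot m_j^2=(1-m_j^2)(\kappa_j^2-m_j^2),\qquad\ddot m_j=-(1+\kappa_j^2)m_j+2m_j^3.$$
These are the equations of the Jacobi elliptic function, so $m_j(t)=\kappa_j\operatorname{sn}(t+t_j,\kappa_j)$ for some real $t_j$.

If $\kappa_j>0$, then $m_j$ extends to a meromorphic function on $\mathbb C$ with at least one pole. Comparing leading terms in the first equation shows that every pole is simple and has residue $\pm1$. The identity (15) extends to $\mathbb C$. Taking its residue at a pole of one of the $m_j$ gives $\sum_jc_j\epsilon_j=0$ with $\epsilon\in\{0,\pm1\}^n$ and $\epsilon\ne0$.

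Deciding whether two disjoint nonempty subsets of a list of positive integers have equal sums is NP-complete [13]. The spider is constructed from that list in polynomial time, which proves coNP-hardness. $\square$
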